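# Gradient Estimation at the Canonical Rate, at Almost Every Parameter, for Piecewise Polynomial Simulation Models with Any Number of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate derivatives of $f(\theta)=\mathbb E F(\theta,Z)$, where $Z$ is a standard normal vector and $F$ is a black box that can be run at chosen parameters and inputs. The model $F$ is piecewise polynomial or, under growth and small-ball conditions, a piecewise smooth function of finitely many polynomials in $Z$. We assume nothing about how its discontinuities meet, and no smoothness of $f$. For each order of differentiation we construct one estimator, based on Lagrange interpolation, whose evaluation points are drawn before any output is seen. At almost every $\theta$ it is unbiased, with finite variance and a finite expected number of evaluations. A version with $B$ evaluations has mean squared error at most $C/B$ outside a parameter set of any prescribed positive measure. For piecewise polynomial models of given complexity and normalized output, $C$ depends neither on the number of inputs nor on the coefficients of the branch conditions. The proof rests on a dimension-free theorem on smoothness at generic parameters. No faster rate holds uniformly in the number of inputs, and in the piecewise smooth case common random numbers alone do not suffice.

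**Keywords** Gradient estimation · Lagrange interpolation · Discontinuous simulation · Unbiased estimation · Gaussian polynomials

## 1 Introduction

The subject of this paper is the derivative of
$$f(\theta)=\mathbb E F(\theta,Z),\qquad \theta\in[0,1],$$
where the standard normal vector $Z\in\mathbb R^s$ supplies the randomness of a simulation model $F$. We have no access to the code of the model. We can only run it at a parameter and an input of our choice, as in antithetic or quasi-Monte Carlo sampling. A gradient is obtained one coordinate at a time.

With $B$ runs, $f(\theta)$ can be estimated with a mean squared error of order $B^{-1}$, the canonical rate. Optimization and sensitivity analysis call for the same accuracy for $f'(\theta)$. Finite differences with common random numbers deliver it when the sample paths are regular enough for perturbation analysis (Ref. [1]). When the paths jump, the known unbiased estimators use the structure of the model. Examples are smoothed perturbation analysis (Ref. [2]), the generalized likelihood ratio method (Ref. [3]) and boundary corrections computed from the branch conditions (Ref. [4]). Related smoothing techniques are surveyed in Ref. [5].

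General black-box methods are slower. With independent runs, central differences give $B^{-2/3}$, the minimax order under third-order smoothness (Ref. [6]); see Ref. [7] for their tuning. Glynn (Ref. [8]) approached $B^{-1}$ by using more gridpoints. Brekelmans, Driessen, Hamers and den Hertog (Ref. [9]) obtained $N^{-1+1/(2d)}$ with $N$ replicates of Lagrange interpolation on $2d$ points. Their constants stay bounded in $d$, and they argued that $d$ should grow logarithmically with the budget. Two difficulties remain. No choice of $d$ gives the canonical rate in general, and the analysis needs a bound on $f^{(2d)}$, which a model that branches need not possess.

We remove both difficulties, at almost every parameter, for the models of Sect. 2. These include all piecewise polynomial models, whose discontinuity surfaces may be singular, tangent or nearly coincident. We first show that $f$ is smooth to any order outside a small parameter set, with bounds independent of $s$ (Theorem 4.1). We then construct an unbiased estimator with the canonical rate, for derivatives of any order (Theorem 6.1). It is nonadaptive and needs no information about $F$ except $s$. The results concern the number of evaluations, and their constants are very large.

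The method averages $F$ over a random sphere of inputs of fixed dimension. This average is smooth in $\theta$ in mean square, so Lagrange interpolation applies to it. Because the sphere has fixed dimension, the average can also be computed faster than at the Monte Carlo rate.

Several ingredients are borrowed: Kane's structure theory of Gaussian polynomials (Ref. [10]), an argument from the proof of the Yomdin–Gromov lemma (Ref. [11]), fitted control variates (Ref. [12]), and multilevel sampling with randomized debiasing (Refs. [13, 14]). The closest regularity results known to us concern the distribution of a Gaussian polynomial. They give fractional smoothness everywhere (Ref. [15]), or high smoothness when the distribution is nearly normal (Ref. [16]).

Section 2 describes the models, and Sect. 3 reduces the number of inputs. Sections 4 and 5 treat the deterministic and the stochastic error. Section 6 divides the budget and proves the main theorem. Section 7 contains lower bounds, and Sect. 8 discusses use and limitations.

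## 2 Simulation Models with Discontinuities

In this section we fix the notation and define the class of models.

We write $F_\theta=F(\theta,\cdot)$ and $\|\psi\|=(\mathbb E|\psi(Z)|^2)^{1/2}$. The component of degree $j$ in the Hermite expansion of $\psi$ is $\psi^{[j]}$. The truncation of $x$ to $[-R,R]$ is $[x]_R$. **No constant in this paper depends on $s$.**

Let $Q\ne0$ be a polynomial of degree at most $D$, and let $\mathcal L=\Delta-z\cdot\nabla$. For $p\ge2$ we have (Ref. [17])
$$(\mathbb E|Q(Z)|^p)^{1/p}\le p^{D/2}\|Q\|,\qquad \|\nabla Q\|\le\sqrt D\,\|Q\|,\qquad \|\mathcal LQ\|\le D\|Q\|. \tag{1}$$
The first inequality also holds for vector-valued polynomials. For bounded degrees it implies $\|Q_1Q_2\|\le C\|Q_1\|\|Q_2\|$ and $\mathbb P(|Q|>u\|Q\|)\le C\exp(-cu^{2/D})$. The Carbery–Wright inequality (Ref. [18]) states that
$$\mathbb P(|Q(Z)|\le u\|Q\|)\le CDu^{1/D}. \tag{2}$$

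**Definition 2.1** A function is *$K$-elementary* if it has the form
$$P(\theta,z)\,\mathbf 1\{g_1(\theta,z)>0,\dots,g_K(\theta,z)>0\},$$
where $P$ and the $g_i$ are polynomials of degree at most $K$ and $\int_0^1\|P_\theta\|^2d\theta\le1$.

A measurable model $F$ is *admissible*, with constants $(K_N,L_N)_{N\ge1}$, if the following holds for all $N\ge1$ and $t\ge1$. There is a linear combination $\widetilde F$ of at most $L_Nt$ $K_N$-elementary functions, with coefficients of size at most $L_Nt$, such that
$$\sup_{\theta\in[0,1]}\|F_\theta-\widetilde F_\theta\|\le L_Nt^{-N}. \tag{3}$$

In particular $\sup_\theta\|F_\theta\|\le C$. The first lemma gives the two classes we have in mind.

**Lemma 2.1** *Let $\sigma$ denote the vector of indicators $\mathbf 1\{g_i>0\}$.*

(i) *Let $F=P_\sigma(\theta,z)$, where $g_1,\dots,g_K$ and the $P_\sigma$ are polynomials in $(\theta,z)$ of degree at most $K$, and $\int_0^1\|P_\sigma(\theta,\cdot)\|^2d\theta\le1$. Then $F$ is admissible with $K_N=K$ and $L_N=3^K$.*

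(ii) *Let $p=(p_1,\dots,p_J)$ consist of polynomials in $z$ of degree at most $D$ and norm at most 1. Let $g_1,\dots,g_J$ and $A_\sigma$ be $C^\infty$ functions of $(\theta,y)\in[0,1]\times\mathbb R^J$, whose derivatives of each order $j\ge0$ are bounded by $M_j\exp(M_j|y|^{1/D})$. Suppose that, for some $\gamma\in(0,1]$,*
$$\mathbb P(|g_i(\theta,p(Z))|\le u)\le M_0u^\gamma\qquad\text{for all } i,\ \theta \text{ and } u>0. \tag{4}$$
*Then $F=A_\sigma(\theta,p(z))$, with $\sigma$ evaluated at $(\theta,p(z))$, is admissible. Its constants depend only on $J,D,\gamma$ and $(M_j)$.*

*Proof* For (i), substitute $\mathbf 1\{g\le0\}=1-\mathbf 1\{g>0\}$ and expand.

For (ii), take $R=(C\log 2t)^{D/2}$ such that $\mathbb P(|p|_\infty>R)\le t^{-4N-4}$. Partition $[0,1]\times[-R,R]^J$ into at most $Ct$ boxes with sides at most $t^{-1/(J+2)}$. On this region each fixed derivative of $g_i$ and $A_\sigma$ is at most $Ct^{1/2}$.

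In each box, replace these functions by Taylor polynomials with error at most $Ct^{-(4N+4)/\gamma}$. A degree depending only on $J,N,\gamma$ suffices. This defines $\widetilde F$, which we set to zero outside the boxes. By (4), $p(Z)$ lies in the region and all signs are preserved, except with probability $Ct^{-4N-4}$. Since $\mathbb EF_\theta^4\le C$ and $|\widetilde F|\le Ct^{1/2}$, we obtain (3).

Each box contributes a bounded number of terms, its walls being additional branch conditions. The Taylor polynomials composed with $p$ have norm at most $Ct$. □

Part (i) covers, for instance, exceedance probabilities of quadratic portfolio losses in any number of risk factors. Part (ii), with $p(z)=z$, covers discrete-event models with a bounded number of independent exponential or lognormal clock times that are added and compared. Condition (4) concerns one branch condition at a time.

## 3 Reduction to a Bounded Number of Inputs

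In this section we express polynomials in arbitrarily many variables through a bounded number of nondegenerate ones. We start from Kane's decomposition lemma, with its free exponent set to $1/2$.

**Lemma 3.1** (Ref. [10]) *For $e\ge1$ and $M>0$ there is a constant $C$ with the following property. Suppose that $\deg Q\le e$, $\|Q\|\le1$, $0<u<1/2$ and $\mathbb P(|\nabla Q|<u)>u^M$. Then there are at most $C$ pairs of polynomials $a_i,b_i$, with $\deg a_i,\deg b_i<e$ and $\deg a_i+\deg b_i\le e$, such that*
$$\|a_i\|\|b_i\|\le Cu^{-1/2},\qquad \Big\|\Big(Q-\sum_ia_ib_i\Big)^{[e]}\Big\|\le Cu^{1/2}.$$

We need the following variant of the structure theorem in Ref. [10].

**Lemma 3.2** *Let $J,D,N\ge1$ and $\omega:\mathbb N\to\mathbb N$. There are $m_0$ and $h_0>0$ with the following property. Let $0<h\le h_0$, and let $p_1,\dots,p_J$ have degree at most $D$ and norm at most 1. Then, for some $1\le m\le m_0$, there are*

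- *a vector $q$ of at most $m$ polynomials of degree at most $D$ and norm at most $m$,*
- *polynomials $H_i$ of degree at most $m$, with coefficients of size at most $h^{-m}$,*

*such that $\|p_i-H_i(q)\|\le h^N$ for all $i$, and*
$$\mathbb P\big(|\nabla(\xi\cdot q)|<h^{1/32}\big)\le h^{\omega(m)}\qquad\text{for all unit vectors }\xi. \tag{5}$$

*Proof* Suppose not. Then for each $n$ there is an instance with $h\le1/(n+1)$ that has no such representation with $m\le n$. We suppress $n$, pass to a subsequence finitely many times, and construct representations with a fixed $m$.

Call a quantity *bounded* if it has a bound independent of $n$, and *moderate* if it is at most $h^{-a}$ for a bounded $a$. A sequence of polynomials is *$e$-reducible* if it is a sum of a bounded number of products $a_ib_i$ whose factors have moderate norm and degrees as in Lemma 3.1. This includes all polynomials of degree below $e$ and moderate norm. Put $c=4^{-D}/50$.

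*Claim.* Given a bounded number of polynomials of degree at most $e$ and moderate norm, and any exponent $N$, there are vectors $q^1,\dots,q^e$ along a subsequence with the following properties. They have bounded length (possibly zero) and bounded norm, the entries of $q^j$ have pure Hermite degree $j$, and:

(a) each given polynomial is within $h^N$ of a polynomial in $q^1,\dots,q^e$ of bounded degree with moderate coefficients;

(b) for no $j$, and along no subsequence, are there unit vectors $\xi$ for which $\xi\cdot q^j$ is within $h^c$ of a $j$-reducible polynomial.

We use induction on $e$, the case $e=0$ being trivial. For the vector $p$ of given polynomials we maintain a representation
$$p=Sq+\rho+O(h^{N+1}).$$
Here the entries of $q$ have pure degree $e$ and bounded norm, the entries of $\rho$ are $e$-reducible, and $S$ is a matrix. We start with $q=h^ap^{[e]}$ and $S=h^{-a}\mathrm{Id}$, for a suitable $a$. We apply two operations, giving priority to the first.

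1. Suppose the smallest singular value of $S$ is at most $h^{N+1}$ along a subsequence. Rotate $q$ so that the first column of $S$ has at most this length. Delete that column and the entry $q_1$.
2. Suppose (b) fails for $q$. Pass to the subsequence and rotate $q$ so that $\xi$ is the first unit vector. Then $q_1=\rho'+h^cq_1'$, where $\rho'$ is $e$-reducible and $q_1'$ has pure degree $e$ and norm at most 1. Replace $q_1$ by $q_1'$, update $\rho$, and multiply the first column of $S$ by $h^c$.

The norm of $S$ never increases, and operation 2 multiplies $\det(S^TS)$ by $h^{2c}$. So a bounded number of consecutive operations 2 forces an operation 1, which shortens $q$. The process therefore stops with a vector $q^e$ satisfying (b). Now apply the induction hypothesis, with a sufficiently large exponent, to the factors occurring in $\rho$. By (1) this gives (a), and the claim follows.

Apply the claim with $e=D$ and put $q=(q^1,\dots,q^D)$. All assertions except (5) hold with a fixed $m$. Suppose that (5) fails along a subsequence, for unit vectors $\xi=(\xi^1,\dots,\xi^D)$. Put
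$$Q_e=\sum_{j\le e}\xi^j\cdot q^j,\qquad u_D=h^{1/32},\qquad u_{e-1}=u_e^{1/4}.$$
We show, downwards from $e=D$, that $\mathbb P(|\nabla Q_e|<u_e)$ is at least a fixed power of $h$, and that $|\xi^e|\le u_e^{1/3}$ for large $n$.

The first statement holds for $e=D$ by assumption. If it holds for $e$, apply Lemma 3.1 to $Q_e$ divided by a constant. This places $\xi^e\cdot q^e$ within $Cu_e^{1/2}$ of an $e$-reducible polynomial. As $Cu_e^{1/6}\le h^c$ for large $n$, property (b) gives $|\xi^e|\le u_e^{1/3}$. By (1), the probability that $|\nabla(\xi^e\cdot q^e)|\ge u_{e-1}/2$ is then smaller than every power of $h$. Hence the first statement holds for $e-1$.

It follows that $|\xi|\to0$, a contradiction. □

For $0<\delta<1$ define the norm
$$|\psi|_\delta^2=\sum_{j\ge0}(1-\delta^2)^j\|\psi^{[j]}\|^2 .$$
By Mehler's formula it equals $\mathbb E\,\psi(X)\overline{\psi(X')}$, where $X,X'$ are standard normal vectors with correlation $1-\delta^2$. Under (5), rapid oscillations in $q$ are negligible in this norm, as a standard integration by parts shows.

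**Lemma 3.3** *If $\deg Q\le D$ and $\|Q\|\le M$, then for all $\lambda>0$ and $j\ge1$,*
$$|e^{i\lambda Q}|_\delta^2\le\mathbb P(|\nabla Q|<\delta)+C_{j,D,M}(\lambda\delta^8)^{-j}.$$

*Proof* Write $X=aZ+bZ'$ and $X'=aZ-bZ'$, with $Z,Z'$ independent, $b^2=\delta^2/2$ and $a^2=1-b^2$. The left side is $\mathbb Ee^{i\lambda U}$, where $U=Q(X)-Q(X')$ is a polynomial in $(Z,Z')$. We have
$$\Gamma:=|\nabla U|^2\ge\delta^2|\nabla Q(X)|^2.$$
Let $\chi$ be a smooth cutoff, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Inserting the factor $\chi(\Gamma/\delta^4)$ changes the expectation by at most $\mathbb P(|\nabla Q|<\delta)$.

Consider $w=\chi_1(\Gamma/\delta^4)P$. Here $P$ is a polynomial of bounded degree and norm, and $\chi_1$ vanishes near 0 and is bounded with all its derivatives. Gaussian integration by parts gives
$$i\lambda\,\mathbb E[e^{i\lambda U}w]=-\mathbb E\big[e^{i\lambda U}\big(\nabla(w/\Gamma)\cdot\nabla U+(w/\Gamma)\mathcal LU\big)\big].$$
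By (1), the inner expression is a sum of three functions of the same form as $w$, with factors at most $\delta^{-8}$. Iterating $j$ times proves the lemma. □

## 4 The Deterministic Error

In this section we prove that the average of an admissible model over a random sphere is close to a polynomial in $\theta$ near most parameters.

Let $W$ be an $s\times k$ matrix with independent standard normal entries. Let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^k$. For each unit vector $x$, the input $Wx$ is standard normal. Define
$$\Pi\psi=\int\psi(Wx)\,\mu(dx),\qquad \|\psi\|_{(k)}=(\mathbb E|\Pi\psi|^2)^{1/2}.$$
Then $\mathbb E\,\Pi\psi=\mathbb E\psi(Z)$ and $|\mathbb E\psi(Z)|\le\|\psi\|_{(k)}\le\|\psi\|$.

For independent $x,x'$ with law $\mu$, Mehler's formula gives $\|\psi\|_{(k)}^2=\mathbb E\sum_j(x\cdot x')^j\|\psi^{[j]}\|^2$. Since $|x\cdot x'|>1-\delta^2$ has probability at most $C_k\delta^{k-1}$,
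$$\|\psi\|_{(k)}^2\le|\psi|_\delta^2+C_k\delta^{k-1}\|\psi\|^2. \tag{6}$$

Below, *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use the following facts (Refs. [19, 20]).

- Finite parametric integrals of semialgebraic functions are definable, jointly in all parameters.
- Derivatives and maxima of definable functions are definable, and maximizers can be chosen definably.
- In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and of intervals on which the function is $C^1$ and monotone.

The next lemma trades derivatives in $y$ for derivatives in $\theta$. It is a quantitative form of an argument used in Ref. [11].

**Lemma 4.1** *Let $I(\theta,y)$ be a $C^r$ function on $[0,1]\times[-1,1]^m$ from a fixed definable family. Suppose $|\partial_y^\alpha I|\le A$ for $|\alpha|\le r$, and let $0<\lambda<1$. Then $\max_y|\partial_\theta^rI|\le A\lambda^{-r}$ outside at most $C$ intervals of total length at most $C\lambda$. The constant $C$ depends only on $r$ and the family.*

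*Proof* Put $a_j(\theta)=\max_y\max_{|\alpha|\le r-j}|\partial_\theta^j\partial_y^\alpha I|$. Since $a_0\le A$, the assertion holds outside the sets
$$S_j=\{\theta:\ a_j(\theta)\le A\lambda^{-j},\ a_{j+1}(\theta)>A\lambda^{-j-1}\},\qquad 0\le j<r.$$
On $S_j$ choose definably $\alpha$ and $y(\theta)$ attaining $a_{j+1}(\theta)$, and put $U=\partial_\theta^j\partial_y^\alpha I$. Split $S_j$ into a bounded number of points and intervals, such that on each interval $\alpha$ is constant and the functions $y_i(\theta)$ and $U(\theta,y(\theta))$ are $C^1$ and monotone.

On such an interval $|U|$ and $|\partial_{y_i}U|$ are at most $A\lambda^{-j}$. The chain rule therefore gives
$$\int|(\partial_\theta U)(\theta,y(\theta))|\,d\theta\le(2+2m)A\lambda^{-j}.$$
The integrand exceeds $A\lambda^{-j-1}$, so the interval has length at most $(2+2m)\lambda$. □

We can now state the smoothness theorem.

**Theorem 4.1** *Let $F$ be admissible, $N\ge1$ an integer and $k=64N+65$. There are $r$ and $C$, depending only on $N$ and the constants of $F$, with the following property. For each $h\in(0,1]$ there is a set $E_h$ of measure at most $Ch^{1/10}$ such that, for $\theta\in[0,1]\setminus E_h$, we have $[\theta-h,\theta+h]\subset[0,1]$ and*
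$$\sup_{|u|\le h}\|F_{\theta+u}-T(u)\|_{(k)}\le Ch^N \tag{7}$$
*for some polynomial $T(u)$ of degree below $r$, with coefficients that are square-integrable functions of $z$.*

*Proof* We may assume that $h$ is small, since otherwise $E_h=[0,1]$ will do. In Steps 1–4 we treat a $K$-elementary $F$ and any fixed $k\ge64N+1$. There the exceptional set has measure at most $Ch^{1/8}$.

*Step 1: a model in bounded dimension.* We may assume that no $g_i$ vanishes identically, and normalize $\int_0^1\|g_i(\theta,\cdot)\|^2d\theta=1$. The integrand is a polynomial of degree at most $2K$ that reaches 1 on $[0,1]$. Factoring it shows that it is at least $(h/2)^{2K}$ at points of $[0,1]$ with distance at least $h$ from its complex roots. Put $N'=K(4N+1)$. By (2),
$$\mathbb P(|g_i(\theta,Z)|\le2h^{N'})\le Ch^{4N} \tag{8}$$
for all $i$ and all $\theta$ outside a union $E'$ of at most $2K^2$ intervals of length $2h$.

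The coefficients of the powers of $\theta$ in $P$ and the $g_i$ are polynomials in $z$ of bounded norm. Scale them and apply Lemma 3.2, adding $z_1$ to the list so that $q$ is not empty. We use the exponent $N'+1$ and
$$\omega(m)=2N+2m(N'+2m+2).$$
This gives $q$ and polynomials $\widetilde P(\theta,y)$, $\widetilde g_i(\theta,y)$. At $y=q$ they are within $Ch^{N'+1}$ of $P$ and $g_i$ in norm, for every $\theta\in[0,1]$. With $R=h^{-1/8}$ define
$$\Phi(\theta,y)=[\widetilde P(\theta,y)]_R\ \mathbf 1\{|y|_\infty\le R\}\prod_i\mathbf 1\{\widetilde g_i(\theta,y)>0\}.$$

Let $r=4(N+m_0)$, and let $\kappa$ be the probability density proportional to $(1-x^2)_+^{r+1}$. Let $\Phi_\eta$ be the convolution of $\Phi$ with $\kappa$ in every variable, including $\theta$, at width $\eta=h^{N'+2m+1}$.

Fix $\theta\in[0,1]\setminus E'$. By (1) and (8), the following hold except with probability $Ch^{4N}$:

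- $|g_i|>2h^{N'}$ for all $i$;
- $|g_i-\widetilde g_i(\theta,q)|\le h^{N'}$ and $|P-\widetilde P(\theta,q)|\le h^{N'}$;
- $|q|_\infty\le R/2$ and $|P|\le R/2$.

For $|\theta|\le2$ and $|y|_\infty\le R$, the polynomials $\widetilde P$ and $\widetilde g_i$ have Lipschitz constants at most $Ch^{-2m}$. So on this event a shift by $\eta$ changes no sign, and $|F_\theta-\Phi_\eta(\theta,q)|\le2h^{N'}$. On the complement we use $\mathbb EP_\theta^4\le C$ and $|\Phi_\eta|\le R$. Hence
$$\|F_\theta-\Phi_\eta(\theta,q)\|\le Ch^N. \tag{9}$$

*Step 2: high frequencies.* Fourier inversion in $y$, with the normalization absorbed in the transform, gives
$$\Phi_\eta(\theta,q)=\int\widehat\Phi_\eta(\theta,\xi)e^{i\xi\cdot q}d\xi,\qquad \int|\widehat\Phi_\eta|\,d\xi\le CR^{m+1}\eta^{-m}\le Ch^{-m(N'+2m+2)}.$$
Let $V_\theta$ be the part of the first integral with $|\xi|\le h^{-1/2}$, and put $\delta=h^{1/32}$. For $|\xi|>h^{-1/2}$ we have $|\xi|\delta^8\ge h^{-1/4}$. Then (5) and Lemma 3.3, with $j=4\omega(m)$, give $|e^{i\xi\cdot q}|_\delta\le Ch^{\omega(m)/2}$. Together with (9) and the choice of $\omega$, this yields
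$$|F_\theta-V_\theta|_\delta\le Ch^N\qquad(\theta\notin E'). \tag{10}$$

*Step 3: low frequencies.* Let $I$ be the convolution of $\Phi_\eta$ with $\kappa$ in the $y$-variables, at width $h^{1/2}/(2m)$. It is $C^r$ and is supported in $|y|_\infty\le2R$. It is an integral of a semialgebraic function of bounded complexity. So it lies in one of finitely many definable families, with the polynomial coefficients, $R$ and the widths as parameters.

The $y$-derivatives of $I(\theta,2Ry)$ up to order $r$ are at most $CRh^{-5r/8}$. Lemma 4.1 with $\lambda=h^{1/8}$ gives
$$\max_y|\partial_\theta^rI|\le CRh^{-3r/4}$$
outside a union $E''$ of at most $C$ intervals of total length at most $Ch^{1/8}$.

For $|\xi|\le h^{-1/2}$, the Fourier multiplier of the last convolution is at least $\cos(1/2)>1/2$. Thus $|\partial_\theta^r\widehat\Phi_\eta|\le2|\partial_\theta^r\widehat I|$ at these frequencies. For $\theta\notin E''$ it follows that
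$$\sup_z|\partial_\theta^rV_\theta(z)|\le Ch^{-m/2}R^{m+1}h^{-3r/4}\le Ch^{-m-3r/4}. \tag{11}$$

*Step 4: interpolation.* Let $E_h$ be the closed $h$-neighborhood of $E'\cup E''\cup\{0,1\}$, and let $\theta\notin E_h$. By (11), the Taylor polynomial of $V_{\theta+u}$ of degree $r-1$ has error at most $Ch^{r/4-m}\le Ch^N$ for $|u|\le h$. By (10), it approximates $F_{\theta+u}$ within $Ch^N$ in the norm $|\cdot|_\delta$.

Let $T$ interpolate $u\mapsto F_{\theta+u}$ at $r$ equidistant points of $[-h,h]$. Interpolation reproduces the Taylor polynomial and has a Lebesgue constant depending only on $r$. Hence
$$|F_{\theta+u}-T(u)|_\delta\le Ch^N,\qquad \|F_{\theta+u}-T(u)\|\le C.$$
Since $\delta^{k-1}\le h^{2N}$, inequality (6) gives (7).

*Step 5: admissible models.* Apply (3) with exponent $40N$ and $t=h^{-1/40}$. Apply Steps 1–4, with exponent $N+1$, to each elementary term. The total error is at most $Ch^N+Ct^2h^{N+1}\le Ch^N$. The exceptional sets have total measure at most $Cth^{1/8}=Ch^{1/10}$. □

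Put $h_l=2^{-l}$ and $\Theta_j=[0,1]\setminus\bigcup_{l\ge j}E_{h_l}$. The complement of $\Theta_j$ has measure at most $C2^{-j/10}$.

Derivatives are taken in Peano's sense: $f^{(\nu)}(\theta)=\nu!\,a_\nu$ if $f(\theta+u)=\sum_{i\le\nu}a_iu^i+o(|u|^\nu)$. For $\nu=1$ this is the ordinary derivative. For $\nu>1$ it agrees with the ordinary derivative whenever that exists.

**Corollary 4.1** *In Theorem 4.1, let $N>\nu$ and $\theta\in\Theta_j$. For $l\ge j$ put $\tau_l(u)=\mathbb ET(u)$, where $T$ belongs to $h=h_l$. Then $f^{(\nu)}(\theta)$ exists, and $|\tau_l^{(\nu)}(0)-f^{(\nu)}(\theta)|\le Ch_l^{N-\nu}$.*

*Proof* By (7), $|f(\theta+u)-\tau_l(u)|\le Ch_l^N$ for $|u|\le h_l$. Hence the coefficient of $u^i$ in $\tau_{l+1}-\tau_l$ is at most $Ch_l^{N-i}$ in size. For $i\le\nu$, the coefficients of $\tau_l$ converge at this rate to limits $a_i$. The terms with $i>\nu$ contribute $O(lh_l^{\nu+1})$ on $|u|\le h_l$. Taking $h_l/2<|u|\le h_l$ gives the expansion. □

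For admissible models and almost every $\theta$, this replaces the smoothness assumption of Ref. [9]. If $2d\ge r$ and the gridpoints span $[\theta-h_l,\theta+h_l]$, the estimator of that paper has bias $O(h_l^{N-1})$ and variance $O(B^{-1}h_l^{-2})$. A suitable $l$ gives a mean squared error of order $B^{-1+1/N}$. To reach $B^{-1}$ we must also reduce the noise.

## 5 The Stochastic Error

In this section we estimate $\Pi F_\theta$ faster than at the Monte Carlo rate, from points chosen in advance.

Fix $k$ and $n\ge1$. Put $t=n^{1/32}$, $M=t^3$ and $K=\lceil\log2t\rceil$. Let $\mathcal H$ consist of the sums of at most $t^2$ functions $P\,\mathbf 1\{g_1>0,\dots,g_K>0\}$, where $P$ and the $g_i$ are arbitrary polynomials on $\mathbb R^k$ of degree at most $K$.

Draw $W$ and independent points $x_1,\dots,x_{2n}$ from $\mu$. Fit a member of $\mathcal H$ by least squares to the values $[F(\theta,Wx_i)]_M$, $i\le n$. A minimizer exists, because there are finitely many sign patterns on the data and each leaves a linear problem. Let $\varphi$ be the fitted function, truncated at $M$. Define
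$$\widehat f_n(\theta)=\int\varphi\,d\mu+\frac1n\sum_{i=n+1}^{2n}\big(F(\theta,Wx_i)-\varphi(x_i)\big).$$

**Lemma 5.1** *For admissible $F$ and every $\theta\in[0,1]$,*
$$\mathbb E[\widehat f_n(\theta)\mid W]=\Pi F_\theta,\qquad \mathbb E\big(\widehat f_n(\theta)-\Pi F_\theta\big)^2\le Cn^{-3/2},$$
*where $C$ depends only on $k$ and the constants of $F$.*

*Proof* Conditioning on $W$ and the first $n$ points gives the first statement. It also reduces the second to
$$\mathbb E\int\big(F(\theta,Wx)-\varphi(x)\big)^2\mu(dx)\le Cn^{-1/2}. \tag{12}$$
We may assume that $n$ is large.

We use the standard bound for truncated least squares (Ref. [21], Theorem 11.5). If the target $\psi$ is bounded by $M\ge1$ and the subgraphs of $\mathcal H$ have VC dimension $V$, then
$$\mathbb E\int(\varphi-\psi)^2d\mu\le\frac{CM^4V\log(2Mn)}n+2\inf_{g\in\mathcal H}\int(g-\psi)^2d\mu. \tag{13}$$

The class $\mathcal H$ has $w\le t^2(K+1)^{k+1}$ parameters. At $v$ given points the branch conditions are linear in the parameters. Once their signs are fixed, so are the function values. Counting the cells of hyperplane arrangements gives at most $(Cvt^2K)^{2w}$ subgraph patterns, so $V\le Ct^3$. The first term in (13) is therefore at most $Ct^{16}/n=Cn^{-1/2}$.

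Take $\widetilde F$ from (3) with $N=8$. For large $n$, the function $x\mapsto\widetilde F(\theta,Wx)$ belongs to $\mathcal H$. By (1), every fixed $L^p$-norm of $\widetilde F_\theta$ is $O(t^2)$, which gives $\|\widetilde F_\theta-[\widetilde F_\theta]_M\|\le Ct^{-8}$. Truncation is a contraction, so $F_\theta$, $\widetilde F_\theta$ and $[F_\theta]_M$ are within $Ct^{-8}=Cn^{-1/4}$ of each other.

Apply (13) conditionally on $W$, with $\psi(x)=[F(\theta,Wx)]_M$. Averaging over $W$ turns the integrals into Gaussian norms, and (12) follows. □

## 6 Division of the Budget

In this section we combine the two error bounds. As suggested in Ref. [9], the number of gridpoints grows logarithmically with the effort.

Fix $\nu\ge1$ and put
$$k=192\nu+257,\qquad d_l=l+\nu,\qquad n_l=2^{(4\nu+4)l},\qquad \pi_l=(1-2^{-4\nu-5})\,2^{-(4\nu+5)l}.$$
For a function $g$, interpolate $u\mapsto g(\theta+u)$ at the points $vh_l/d_l$, $v=\pm1,\dots,\pm d_l$. Let $\Delta_lg$ be the $\nu$th derivative of the interpolating polynomial at 0. Values at parameters outside $[0,1]$ are set to zero, and $\Delta_{-1}=0$.

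On the nodes $\pm1,\dots,\pm d$, the Lagrange functions are $\ell_v(x)=\ell_v(0)\prod_{u\ne v}(1-x/u)$. As observed in Ref. [9],
$$|\ell_v(0)|=\frac{(d!)^2}{(d+v)!\,(d-v)!}\le1.$$
Hence $|\ell_v^{(\nu)}(0)|\le(2d)^\nu$, and the absolute weights of $\Delta_l$ sum to at most
$$w_l=2d_l(2d_l^2)^\nu h_l^{-\nu}.$$

A replicate at level $l$ is
$$Y_l=(\Delta_l-\Delta_{l-1})\widehat f_{n_l},$$
computed with the same $W$ and the same $x_i$ at all gridpoints. It takes at most $8d_ln_l$ evaluations. Put $b=16(\nu+1)$. We define two estimators.

- $G$: draw a level $l\ge0$ with probability $\pi_l$, and return $Y_l/\pi_l$.
- $G_B$: average $R_l=\lfloor B\pi_l/b\rfloor$ independent replicates at each level with $R_l\ge1$, and add the averages.

Both depend only on $\nu$, $s$, $\theta$ and the budget. Their evaluation points do not depend on any output of the model.

**Theorem 6.1** *Let $F$ be admissible and $\nu\ge1$.*

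(i) *$G$ uses at most $16(\nu+1)$ evaluations on average, and $G_B$ uses at most $B$ evaluations.*

(ii) *For almost every $\theta$, the derivative $f^{(\nu)}(\theta)$ exists, $\mathbb EG=f^{(\nu)}(\theta)$ and $\mathbb EG^2<\infty$.*

(iii) *For each $\varepsilon\in(0,1)$ there is a parameter set of measure at most $\varepsilon$ outside which, for all $B\ge1$,*
$$\mathbb EG^2\le C\varepsilon^{-60(\nu+1)},\qquad \mathbb E\big(G_B-f^{(\nu)}(\theta)\big)^2\le\frac{C\varepsilon^{-60(\nu+1)}}{B}.$$

*Here $C$ depends only on $\nu$ and the constants of $F$. For the piecewise polynomial models of Lemma 2.1(i), it depends only on $\nu$ and $K$.*

*Proof* Part (i) follows from
$$\sum_l8d_ln_l\pi_l\le8\sum_l(l+\nu)2^{-l}=b.$$

Apply Theorem 4.1 with $N=3\nu+3$, which corresponds to our $k$. Let $j\ge r$ and $\theta\in\Theta_j$. By Lemma 5.1, $\mathbb EY_l=(\Delta_l-\Delta_{l-1})f$ and
$$(\mathbb EY_l^2)^{1/2}\le\|(\Delta_l-\Delta_{l-1})F\|_{(k)}+Cw_ln_l^{-3/4}.$$
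Note that $n_l^{-3/4}=h_l^N$. The first term on the right is always at most $Cw_l$.

For $l>j$, take $T$ from (7) with $h=h_{l-1}$. Both $\Delta_l$ and $\Delta_{l-1}$ are exact for $T$, so the first term is at most $Cw_lh_l^N$. Consequently,
$$\mathbb EG^2=\sum_l\frac{\mathbb EY_l^2}{\pi_l}\le C\sum_{l\le j}w_l^2h_l^{-4\nu-5}+C\sum_{l>j}d_l^{4\nu+2}h_l\le C2^{(6\nu+6)j}. \tag{14}$$
In particular $\sum_l\mathbb E|Y_l|<\infty$, and telescoping gives $\mathbb EG=\lim_l\Delta_lf$. For $l\ge j$ we have $|\Delta_lf-\tau_l^{(\nu)}(0)|\le Cw_lh_l^N$, which tends to zero. By Corollary 4.1 the limit is $f^{(\nu)}(\theta)$. The union of the $\Theta_j$ has full measure, and (ii) follows.

For (iii), choose $j\ge r$ with $2^j\le C\varepsilon^{-10}$ such that the complement of $\Theta_j$ has measure at most $\varepsilon$. Then (14) gives the first bound.

At the levels used by $G_B$ we have $R_l\ge B\pi_l/(2b)$. So the variance of $G_B$ is at most $2b/B$ times the sum of $\mathbb EY_l^2/\pi_l$ over these levels. The omitted levels have total probability at most $2b/B$. By the Cauchy–Schwarz inequality, the squared bias is at most $2b/B$ times the sum of $\mathbb EY_l^2/\pi_l$ over the omitted levels. The mean squared error is therefore at most $2b\,\mathbb EG^2/B$. □

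## 7 Lower Bounds

In this section we show that the rate is optimal, and that common random numbers cannot replace the choice of inputs. An estimator *uses only common random numbers* if it has $B$ independent hidden inputs $Z_1,\dots,Z_B$ and evaluates the paths $F(\cdot,Z_i)$ at arbitrary parameters.

**Theorem 7.1** *There is a constant $c>0$ such that the following hold.*

(i) *Let $B,\nu\ge1$, and let $s$ be sufficiently large. For every estimator of $f^{(\nu)}$ with $B$ evaluations, adaptive or not, some $(\nu+2)$-elementary model gives a mean squared error of at least $c/B$ on a parameter set of measure at least $c$.*

(ii) *Let $J_B\le B$ be positive integers with $J_B\to\infty$ and $\log J_B=o(\log B)$. There is a class of models as in Lemma 2.1(ii), with common constants, that has the following property. For every $B$ and every estimator of $f'$ that uses only common random numbers, some model in the class gives a mean squared error of at least $cJ_B/B$ on a parameter set of measure at least $c$.*

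*Proof* In each case we give a prior under which the error is at least $\Delta$ with probability at least $1/4$, at every $\theta$ in a set of measure at least $1/2$. By Fubini's theorem, some model then has mean squared error at least $c\Delta^2$ on a set of measure at least $c$. We use a consequence of Pinsker's inequality: if two laws have Kullback–Leibler divergence at most $1/4$, every test between them has average error probability at least $0.32$.

(i) Let $F=\theta^\nu(a\cdot z)^2/4$, so that $f^{(\nu)}=\nu!\,|a|^2/4$. This model is elementary when $|a|^2\le9/4$. Draw $\beta$ uniformly from $\{1,1+B^{-1/2}\}$, and then $a$ from $N(0,\beta\,\mathrm{Id}/s)$.

Reveal $a\cdot z$ at every evaluation. By Gram–Schmidt we may assume that the inputs are orthonormal. The answers are then independent $N(0,\beta/s)$ variables, and the divergence between the two values of $\beta$ is at most $1/4$.

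For large $s$, the event $\big||a|^2-\beta\big|\le B^{-1/2}/4$ has probability at least $0.95$. Conditionally on this event, every estimate of $|a|^2$ therefore errs by at least $B^{-1/2}/4$ with probability at least $1/4$.

(ii) Write $J=J_B$. Take a smooth function $\chi$ supported in $(0,1)$, with $\chi'=1$ on $[1/4,3/4]$. Put $\Delta=c_0\sqrt{J/B}$ for a small constant $c_0$. For independent random signs $\sigma_j$, let
$$f(\theta)=\frac14+\frac\theta2+\frac\Delta J\sum_{j=0}^{J-1}\sigma_j\chi(J\theta-j),\qquad F(\theta,z)=\mathbf 1\{\Psi(z)<f(\theta)\},$$
where $s=1$ and $\Psi$ is the standard normal distribution function. Condition (4) holds because $\Psi(Z)$ is uniform. Each derivative of $f$ is bounded uniformly in $B$, because $J=B^{o(1)}$.

A path is determined by its jump location, which has density $f'\ge1/4$ on $[0,1]$. The two constant paths have probability $1/4$ each. Changing one sign therefore gives a divergence of at most $CB\Delta^2/J\le1/4$ for $B$ paths. On the middle half of the $j$th interval we have $f'=1/2+\Delta\sigma_j$. So the error there is at least $\Delta$ with probability at least $0.32$. □

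## 8 Practical Aspects

In this section we discuss what the results do and do not provide.

The estimator $G$ requires no estimate of a noise level or of a higher derivative. At almost every parameter, its independent replicates obey the central limit theorem, centered at $f^{(\nu)}(\theta)$. Confidence intervals thus need no bias correction.

For a parameter in $[0,1]^p$, suppose that the restrictions of $F$ to coordinate lines are admissible with common constants. Apply Theorem 6.1 to each coordinate, with $\varepsilon/p$ and budget $\lfloor B/p\rfloor$. By Fubini's theorem, for $B\ge p$ the gradient has mean squared error at most $Cp^2(p/\varepsilon)^{120}/B$ outside a set of measure $\varepsilon$.

The exceptional set depends on the model and cannot be removed. The model $\mathbf 1\{\theta>1/2\}$ has no derivative at $1/2$, and the derivative of the mean of $\mathbf 1\{\theta-1/2>az\}$ at that point is unbounded as $a\downarrow0$. In particular, we give no guarantee at a prescribed parameter, such as an optimum at a kink of $f$.

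Finally, the estimators are explicit, but the constant $C$ comes from a compactness argument and should be expected to be enormous. We have counted only evaluations of the model, not the work needed to fit and integrate $\varphi$, and we report no numerical tests. Whether the canonical rate can be attained with constants and computing time polynomial in the complexity of the model remains open.
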